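\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\usig}{\underline{\sigma}}

\begin{document}

\title[A short proof of a posteriori estimates for time-periodic control]
{A short proof of functional a posteriori error estimates for
time-periodic parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the functional {\it a posteriori} error estimates of
Langer, Repin and Wolfmayr for unconstrained distributed optimal control of a
time-periodic parabolic equation with bounded, uniformly positive,
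time-independent coefficients. In each Fourier mode, the state and co-state
errors form one quaternion-valued function, which solves one elliptic equation.
Testing this equation once, with the error itself, yields both the seminorm and
the norm estimate. No inf-sup condition is used. The constants are never larger
than the original ones, and are smaller unless the cost parameter equals one.
The same identity gives the majorant of the cost functional.
\end{abstract}

\maketitle

\section{Introduction}
\label{Sec1}

We study guaranteed error bounds for tracking-type optimal control problems
governed by a linear time-periodic parabolic equation. Such problems split into
independent Fourier modes, which is the basis of the multiharmonic finite
element method, see, e.g., \cite{KKLWZ,LW}. Error bounds of functional type,
which apply to any conforming approximation, go back to Repin
\cite{Repin2002,Repin2008}. Langer, Repin and Wolfmayr derived them for the
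time-periodic state equation in \cite{LRW15} and for the control problem in
\cite{LRW}. The main result of \cite{LRW} bounds the error in the state and
co-state by four computable residuals, in the $H^{1,\frac12}$-seminorm
(Theorem~1 there) and in the full norm (Theorem~2). A third theorem concerns the
cost functional.

The proof in \cite{LRW} rests on two inf-sup lemmas, one for each way of
measuring the error. These require the conjugate Fourier series $v^\perp$,
identities and orthogonality relations for half time derivatives, and specially
designed test functions whose norms must then be estimated. The later works on
cost minorants \cite{W19} and eddy current problems \cite{W23} use the same
technique.

The aim of this paper is to replace that construction by an ordinary energy
argument. The state and adjoint equations cannot be merged into one
complex-linear scalar equation in the obvious way, because their time
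derivatives have opposite signs. A second imaginary unit $j$ with $ji=-ij$
removes this obstacle. The $k$-th mode of the optimality system then becomes a
single equation with the operator
\[
 -\dv(\nu\nabla\,\cdot\,)+i\,k\omega\sigma-j\,\lambda^{-1/2}.
\]
When it is tested with its own solution, the three parts of the error norm
appear as the coefficients of $1$, $i$ and $j$. They cannot cancel, and taking
the modulus bounds all of them at once. In this way we prove all three theorems
of \cite{LRW} in their original setting. Apart from quaternion arithmetic, we
use only Parseval's identity and the triangle, Cauchy--Schwarz and Friedrichs
inequalities.

Several ingredients are known. The residuals and majorants are those of
\cite{LRW}. Merging state and co-state into one complex function is a classical
device in elliptic control, see Benamou and Despr\'es \cite{BD}. The complex
$2\times2$ form of a single mode, the scaling of the co-state by
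$\lambda^{-1/2}$ and the stability constant $1/\sqrt3$ in scaled norms come from
the analysis of preconditioners \cite{KKLWZ,KSZ,LW}. The block structure of the
modal systems is also exploited by splitting iterations, e.g., in \cite{Salk}.
Elementary derivations of functional estimates for other equations were given by
Anjam and Pauly \cite{AP}. Our contribution is the quaternionic form of the error
equation and the proof it leads to. We have not found either in the literature.

Section~\ref{Sec2} states the problem and the estimates to be proved.
Sections~\ref{Sec3} and~\ref{Sec4} contain their complete proof.
Section~\ref{Sec5} deals with the cost functional, and Section~\ref{Sec6} with an
example on sharpness.

\section{A Time-Periodic Parabolic Optimal Control Problem}
\label{Sec2}

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain,
$Q_T=\Omega\times(0,T)$ and $\omega=2\pi/T$. The $L^2$-norms over $Q_T$ and
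$\Omega$ are written $\|\cdot\|$ and $\|\cdot\|_\Omega$, and $C_F$ is the
Friedrichs constant: $\|v\|_\Omega\le C_F\|\nabla v\|_\Omega$ on $H^1_0(\Omega)$.
The coefficients $\sigma,\nu\in L^\infty(\Omega)$ satisfy $\sigma\ge\usig>0$ and
$\nu\ge\unu>0$. We put $A=-\dv(\nu\nabla\,\cdot\,)$. Given $y_d\in L^2(Q_T)$ and
$\lambda>0$, the problem is to minimize
\begin{align}
\label{eq:ocp}
 \mathcal{J}(y,u)=\frac12\|y-y_d\|^2+\frac\lambda2\|u\|^2
 \qquad\text{subject to}\qquad \sigma\partial_t y+Ay=u
\end{align}
over $u\in L^2(Q_T)$, where $y$ is $T$-periodic in time and vanishes on
$\partial\Omega\times(0,T)$. The optimal control is $u=-\lambda^{-1}p$, where the
state $y$ and the co-state $p$ solve
\begin{align}
\label{eq:kkt}
 \sigma\partial_t y+Ay+\lambda^{-1}p=0,\qquad
 -\sigma\partial_t p+Ap-y=-y_d
\end{align}
with the same boundary and periodicity conditions.

For $v\in L^2(Q_T)$ and $k\in\mathbb{Z}$, let
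$\hat v_k=T^{-1/2}\int_0^T v(\cdot,t)\exp(-ik\omega t)\,dt$. Then
\begin{align}
\label{eq:parseval}
 \|v\|^2=\sum_{k\in\mathbb{Z}}\|\hat v_k\|_\Omega^2,\qquad
 \|\nabla v\|^2=\sum_{k\in\mathbb{Z}}\|\nabla\hat v_k\|_\Omega^2,\qquad
 \|\partial_t^{1/2}v\|^2=\sum_{k\in\mathbb{Z}}|k|\omega\|\hat v_k\|_\Omega^2 .
\end{align}
The first two formulas are Parseval's identity, and the third is the definition
from \cite{LRW} in complex notation. We set
\[
 |v|_{1,\frac12}^2=\|\nabla v\|^2+\|\partial_t^{1/2}v\|^2,\qquad
 \|v\|_{1,\frac12}^2=\|v\|^2+|v|_{1,\frac12}^2 .
\]
For pairs of functions, squared norms are added. The space
$H^{1,\frac12}_{0,per}(Q_T)$ consists of the real $v\in L^2(0,T;H^1_0(\Omega))$
with $|v|_{1,\frac12}<\infty$. Its subspace $H^{1,1}_{0,per}(Q_T)$ is defined by
$\partial_tv\in L^2(Q_T)$ and $v(\cdot,0)=v(\cdot,T)$. For such $v$, the
coefficients of $\partial_t v$ are $ik\omega\hat v_k$.

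The state equation and the system \eqref{eq:kkt} have unique weak solutions with
components in $H^{1,\frac12}_{0,per}(Q_T)$, see \cite{LW}. This only fixes the
objects to be estimated. All that we use of the weak formulation is that it may
be tested with $\varphi(x)\cos(k\omega t)$ and $\varphi(x)\sin(k\omega t)$ for
$\varphi\in H^1_0(\Omega)$. For \eqref{eq:kkt}, this says that
\begin{align}
\label{eq:modes}
 (A+ik\omega\sigma)\hat y_k+\lambda^{-1}\hat p_k=0,\qquad
 (A-ik\omega\sigma)\hat p_k-\hat y_k=-\hat y_{d,k}
 \qquad\text{in }H^{-1}(\Omega),\quad k\in\mathbb{Z}.
\end{align}

Let $\eta,\zeta\in H^{1,1}_{0,per}(Q_T)$ be any approximations of $y,p$, with
error $e=(y-\eta,\,p-\zeta)$. Let $\btau,\brho$ be any fields in $H(\dv,Q_T)$,
i.e., fields in $[L^2(Q_T)]^d$ with spatial divergence in $L^2(Q_T)$. (If a
divergence is square integrable only on almost every time slice, as \cite{LRW}
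permits, the bounds below are infinite and hold trivially.) The residuals are
\begin{align}
\label{eq:res}
\begin{aligned}
 \Res_1&=\sigma\partial_t\eta+\lambda^{-1}\zeta-\dv\btau, &\qquad
 \Res_2&=\btau-\nu\nabla\eta,\\
 \Res_3&=\sigma\partial_t\zeta+\eta-\dv\brho-y_d, &
 \Res_4&=\brho+\nu\nabla\zeta .
\end{aligned}
\end{align}
With the abbreviations
\[
 \kappa=\max\{\lambda,\lambda^{-1}\}\ge1,\qquad m=\min\{\unu,\usig\},\qquad
 m_\lambda=\min\{\unu,\usig,\lambda^{-1/2}\},
\]
Theorems~1 and~2 of \cite{LRW} read
\begin{align}
\label{eq:old1}
 |e|_{1,\frac12}&\le\mathcal{M}^\oplus_{|\cdot|}:=\frac{\sqrt2\,\kappa}{m}
 \big(C_F\|\Res_1\|+\|\Res_2\|+C_F\|\Res_3\|+\|\Res_4\|\big),\\
\label{eq:old2}
 \|e\|_{1,\frac12}&\le\mathcal{M}^\oplus_{\|\cdot\|}:=
 \frac{\sqrt{\kappa(1+2\kappa)}}{m_\lambda}\,\|(\Res_1,\Res_2,\Res_3,\Res_4)\| .
\end{align}
The two prefactors are called $1/\tilde\mu_1$ and $1/\mu_1$ there.

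\section{Multiharmonic Error Equation in Quaternionic Form}
\label{Sec3}

Let $\Hq=\mathbb{C}+j\mathbb{C}$ be the quaternions, with $j^2=-1$ and $ji=-ij$.
The elements $1,i,j,ij$ form an orthonormal real basis, and
\[
 w\bar w=|w|^2,\qquad |ww'|=|w|\,|w'|,\qquad |z+jz'|^2=|z|^2+|z'|^2
 \qquad(w,w'\in\Hq,\ z,z'\in\mathbb{C}).
\]
To a pair $V=(v,v')$ of real functions or vector fields on $Q_T$ we assign the
modes $V_k=\hat v_k+j\hat v'_k$. By the last rule, \eqref{eq:parseval} remains
true with $V$ and $V_k$ in place of $v$ and $\hat v_k$. Put
$\varepsilon=\lambda^{-1/2}$ and define the scaled error and residuals by
\begin{align}
\label{eq:scaled}
 E=\big(y-\eta,\ \varepsilon(p-\zeta)\big),\qquad
 F=(-\Res_1,\ \varepsilon\Res_3),\qquad G=(-\Res_2,\ \varepsilon\Res_4).
\end{align}
Equations for $\Hq$-valued functions are understood componentwise in
$H^{-1}(\Omega)$.

\begin{lemma}
\label{lem:eq}
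For every $k\in\mathbb{Z}$, we have
$AE_k+(ik\omega\sigma-j\varepsilon)E_k=F_k+\dv G_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:res},
\[
 \sigma\partial_t\eta+A\eta+\lambda^{-1}\zeta=\Res_1+\dv\Res_2,\qquad
 -\sigma\partial_t\zeta+A\zeta-\eta=-y_d-\Res_3-\dv\Res_4 .
\]
We subtract the $k$-th coefficients of these equations from \eqref{eq:modes}.
With $E=(r,s)$, the result is
\begin{align*}
 (A+ik\omega\sigma)\hat r_k+\varepsilon\hat s_k
   &=-\hat\Res_{1,k}-\dv\hat\Res_{2,k},\\
 (A-ik\omega\sigma)\hat s_k-\varepsilon\hat r_k
   &=\varepsilon\big(\hat\Res_{3,k}+\dv\hat\Res_{4,k}\big).
\end{align*}
Multiply the second line by $j$ from the left and add it to the first. The claim
follows because $j(A-ik\omega\sigma)=(A+ik\omega\sigma)j$ and
$\hat s_k-j\hat r_k=-j(\hat r_k+j\hat s_k)$.
\end{proof}

\section{Functional A Posteriori Error Estimates for the Optimality System}
\label{Sec4}

We begin with the energy estimate for equations of this form.

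\begin{lemma}
\label{lem:energy}
Let $a,b\in\mathbb{R}$, $f\in L^2(\Omega;\Hq)$ and $g\in L^2(\Omega;\Hq^d)$. If
$w\in H^1_0(\Omega;\Hq)$ solves $Aw+(ia\sigma-jb)w=f+\dv g$, then
\begin{align}
\label{eq:energy}
 \Big|\Big(\unu\|\nabla w\|_\Omega^2,\ \usig|a|\,\|w\|_\Omega^2,\
 |b|\,\|w\|_\Omega^2\Big)\Big|_{\mathbb{R}^3}
 \le\|f\|_\Omega\|w\|_\Omega+\|g\|_\Omega\|\nabla w\|_\Omega .
\end{align}
\end{lemma}

\begin{proof}
Test the equation from the right with $\bar w$. (That is, test it with the four
real components of $\bar w$, multiply the results from the right by $1,i,j,ij$,
and add.) This gives
\begin{align}
\label{eq:identity}
 \int_\Omega\nu|\nabla w|^2\,dx+i\,a\int_\Omega\sigma|w|^2\,dx
 -j\,b\int_\Omega|w|^2\,dx
 =\int_\Omega\big(f\bar w-g\cdot\nabla\bar w\big)\,dx .
\end{align}
The three integrals on the left are real. Take the modulus, and apply the
Cauchy--Schwarz inequality on the right.
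\end{proof}

By Lemma~\ref{lem:eq}, the estimate \eqref{eq:energy} holds for $w=E_k$ with
$a=k\omega$, $b=\varepsilon$, $f=F_k$ and $g=G_k$. We sum over $k$, using the
triangle inequality in $\mathbb{R}^3$ on the left and the Cauchy--Schwarz
inequality on the right. By \eqref{eq:parseval},
\begin{align}
\label{eq:main}
 \Big|\Big(\unu\|\nabla E\|^2,\ \usig\|\partial_t^{1/2}E\|^2,\
 \varepsilon\|E\|^2\Big)\Big|_{\mathbb{R}^3}
 \le\|F\|\,\|E\|+\|G\|\,\|\nabla E\| .
\end{align}
Both theorems can be read off from this inequality. The Euclidean length of a
vector in $\mathbb{R}^n$ is at least $n^{-1/2}$ times the sum of its entries.
Keeping the first two entries in \eqref{eq:main}, and using the Friedrichs
inequality on the right, we get
\[
 \frac{m}{\sqrt2}\,|E|_{1,\frac12}^2\le\big(C_F\|F\|+\|G\|\big)\,|E|_{1,\frac12}.
\]
Keeping all three entries, we get
\[
 \frac{m_\lambda}{\sqrt3}\,\|E\|_{1,\frac12}^2\le\|(F,G)\|\,\|E\|_{1,\frac12}.
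\]
It remains to cancel one factor and undo the scaling \eqref{eq:scaled}. Each norm
of $E$ is at least $\min\{1,\varepsilon\}$ times that of $e$, while
\[
 \|F\|\le\max\{1,\varepsilon\}\|(\Res_1,\Res_3)\|,\qquad
 \|G\|\le\max\{1,\varepsilon\}\|(\Res_2,\Res_4)\| .
\]
Since $\max\{1,\varepsilon\}/\min\{1,\varepsilon\}=\sqrt\kappa$, we have proved
the following two theorems. In each, the last relation is a direct comparison
with \eqref{eq:old1} or \eqref{eq:old2}.

\begin{theorem}
\label{thm:seminorm}
In the setting of Section~\ref{Sec2}, for all
$\eta,\zeta\in H^{1,1}_{0,per}(Q_T)$ and $\btau,\brho\in H(\dv,Q_T)$,
\[
 |e|_{1,\frac12}\le\frac{\sqrt{2\kappa}}{m}
 \Big(C_F\|(\Res_1,\Res_3)\|+\|(\Res_2,\Res_4)\|\Big)
 \le\frac{1}{\sqrt\kappa}\,\mathcal{M}^\oplus_{|\cdot|}.
\]
\end{theorem}

\begin{theorem}
\label{thm:norm}
Under the same assumptions,
\[
 \|e\|_{1,\frac12}\le\frac{\sqrt{3\kappa}}{m_\lambda}\,
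 \|(\Res_1,\Res_2,\Res_3,\Res_4)\|
 =\sqrt{\frac{3}{1+2\kappa}}\;\mathcal{M}^\oplus_{\|\cdot\|}.
\]
\end{theorem}

As $\kappa\ge1$, these imply \eqref{eq:old1} and \eqref{eq:old2} for every
$\lambda>0$.

\begin{remark}
Up to scalar factors, the $1$-, $i$- and $j$-components of \eqref{eq:identity}
correspond to the three test pairs in \cite[Lemma~2]{LRW}. Here these pairs need
not be found, their cross terms need not be checked, and no linear combination of
them has to be estimated.

The last point also closes a small gap. For
$z=y-\varepsilon(p+p^\perp)$ and $q=p+\varepsilon^{-1}(y-y^\perp)$, with $y,p$ now
arbitrary, the proof of that lemma uses
$\|(z,q)\|_{1,\frac12}^2\le(1+2\kappa)\|(y,p)\|_{1,\frac12}^2$. This can fail. Let
$\lambda=1/4$, let $y$ have zero time average and $\|y\|_{1,\frac12}=1$, and let
$p=2(y^\perp-y)$. Then $z=9y$ and $q=\frac32(y^\perp-y)$, so the two sides are
$85.5$ and $81$. Theorem~\ref{thm:norm} shows that \eqref{eq:old2} is
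nevertheless correct.
\end{remark}

\section{Functional A Posteriori Estimates for the Cost Functional}
\label{Sec5}

For $v\in L^2(Q_T)$, let $y(v)$ be the corresponding state, so that its
coefficients solve $(A+ik\omega\sigma)\hat y_k=\hat v_k$. Put
$\Res_0=\sigma\partial_t\eta-\dv\btau-v$ and fix $c\in(0,\unu]$. For
$\alpha,\beta>0$, define
\[
 \mathcal{J}^\oplus(\alpha,\beta;\eta,\btau,v)
 =\frac{1+\alpha}{2}\|\eta-y_d\|^2
 +\frac{(1+\alpha)(1+\beta)C_F^2}{2\alpha c^2}
 \Big(\|\Res_2\|^2+\frac{C_F^2}{\beta}\|\Res_0\|^2\Big)+\frac\lambda2\|v\|^2 .
\]
The choice $c=m/\sqrt2$ gives the majorant of \cite{LRW}, and the next theorem
then contains Theorem~3 of that paper. We follow the argument given there, with
Lemma~\ref{lem:energy} in place of the estimate quoted from \cite{LRW15}.

\begin{theorem}
\label{thm:cost}
In the setting of Section~\ref{Sec2}, for every $c\in(0,\unu]$ and
$v\in L^2(Q_T)$,
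\[
 \inf_{\substack{\eta\in H^{1,1}_{0,per}(Q_T),\ \btau\in H(\dv,Q_T)\\
 \alpha,\beta>0}}
 \mathcal{J}^\oplus(\alpha,\beta;\eta,\btau,v)=\mathcal{J}(y(v),v).
\]
Hence the infimum over $v$ as well is the optimal value of \eqref{eq:ocp}.
\end{theorem}

\begin{proof}
The difference $\delta=y(v)-\eta$ satisfies
$(A+ik\omega\sigma)\hat\delta_k=-\hat\Res_{0,k}-\dv\hat\Res_{2,k}$. We apply
\eqref{eq:energy} with $b=0$, keep the first entry and sum over $k$. This gives
$\unu\|\nabla\delta\|^2\le(\|\Res_2\|+C_F\|\Res_0\|)\|\nabla\delta\|$, and so
\[
 \|y(v)-y_d\|\le\|\eta-y_d\|+\frac{C_F}{c}\big(\|\Res_2\|+C_F\|\Res_0\|\big).
\]
Now square, and use $(x_1+x_2)^2\le(1+\gamma)x_1^2+(1+\gamma^{-1})x_2^2$ with
$\gamma=\alpha$ and then with $\gamma=\beta$. We obtain
$\mathcal{J}(y(v),v)\le\mathcal{J}^\oplus$.

Conversely, the second entry of \eqref{eq:energy}, applied to
$(A+ik\omega\sigma)\hat y_k=\hat v_k$, gives
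$\usig|k|\omega\|\hat y_k\|_\Omega\le\|\hat v_k\|_\Omega$. Therefore
$\eta=y(v)$ lies in $H^{1,1}_{0,per}(Q_T)$, and $\btau=\nu\nabla\eta$ has
divergence $\sigma\partial_t\eta-v\in L^2(Q_T)$. For this admissible choice,
$\Res_0$ and $\Res_2$ vanish, and $\mathcal{J}^\oplus\to\mathcal{J}(y(v),v)$ as
$\alpha\to0$.
\end{proof}

\section{An Example}
\label{Sec6}

Let $\sigma=\nu=\usig=\unu=1$ and $y_d=0$, so that $y=p=0$. Let
$\phi\in H^1_0(\Omega)$ be an eigenfunction, $-\Delta\phi=\mu\phi$, with
$\mu\ge1$. We regard $\phi$ as constant in time and normalize it by
$\|\nabla\phi\|=1$. Choose
\[
 \lambda=\mu^{-2},\qquad \eta=\phi,\qquad \zeta=-\phi/\mu,\qquad
 \btau=\nabla\phi,\qquad \brho=-\nabla\phi/\mu .
\]
Then $\Res_1$, $\Res_2$ and $\Res_3$ vanish, and $\Res_4=-2\nabla\phi/\mu$. Thus
$E=(-\phi,\phi)$, $F=0$ and $G=(0,-2\nabla\phi)$. Both sides of \eqref{eq:main}
equal $2\sqrt2$, so that inequality is attained. Moreover,
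\[
 \|e\|_{1,\frac12}\ge|e|_{1,\frac12}\ge1=\tfrac12\lambda^{-1/2}\|\Res_4\| .
\]
Since $\mu$ can be arbitrarily large, the order $\lambda^{-1/2}$ of the constants
in Theorems~\ref{thm:seminorm} and~\ref{thm:norm} cannot be lowered as
$\lambda\to0$. The constants in \eqref{eq:old1} and \eqref{eq:old2} are of order
$\lambda^{-1}$ in this limit.

\section{Conclusions and Outlook}
\label{Sec7}

The error estimates of \cite{LRW} follow from the single identity
\eqref{eq:identity}, with the same residuals and under the same assumptions. The
proof uses that the coefficients do not depend on time, and that the control is
unconstrained and both acts and is observed on all of $\Omega$. We do not treat
problems that lack these properties. The elliptic operator enters only through
its symmetry and coercivity, which suggests applying the argument to the eddy
current problems of \cite{W23}.

\begin{thebibliography}{10}

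\bibitem{AP}
I.~Anjam and D.~Pauly.
\newblock An elementary method of deriving a posteriori error equalities and
estimates for linear partial differential equations.
\newblock arXiv:1612.01411, 2016.

\bibitem{BD}
J.-D. Benamou and B.~Despr\'es.
\newblock A domain decomposition method for the {H}elmholtz equation and related
optimal control problems.
\newblock {\em J. Comput. Phys.}, 136(1):68--82, 1997.

\bibitem{KKLWZ}
M.~Kollmann, M.~Kolmbauer, U.~Langer, M.~Wolfmayr, and W.~Zulehner.
\newblock A robust finite element solver for a multiharmonic parabolic optimal
control problem.
\newblock {\em Comput. Math. Appl.}, 65(3):469--486, 2013.

\bibitem{KSZ}
W.~Krendl, V.~Simoncini, and W.~Zulehner.
\newblock Stability estimates and structural spectral properties of saddle point
problems.
\newblock {\em Numer. Math.}, 124(1):183--213, 2013.

\bibitem{LRW15}
U.~Langer, S.~Repin, and M.~Wolfmayr.
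\newblock Functional a posteriori error estimates for parabolic time-periodic
boundary value problems.
\newblock {\em Comput. Methods Appl. Math.}, 15(3):353--372, 2015.

\bibitem{LRW}
U.~Langer, S.~Repin, and M.~Wolfmayr.
\newblock Functional a posteriori error estimates for time-periodic parabolic
optimal control problems.
\newblock arXiv:1511.05699, 2015. All references are to the arXiv version.

\bibitem{LW}
U.~Langer and M.~Wolfmayr.
\newblock Multiharmonic finite element analysis of a time-periodic parabolic
optimal control problem.
\newblock {\em J. Numer. Math.}, 21(4):265--300, 2013.

\bibitem{Repin2002}
S.~Repin.
\newblock Estimates of deviation from exact solutions of initial-boundary value
problems for the heat equation.
\newblock {\em Rend. Mat. Acc. Lincei}, 13(2):121--133, 2002.

\bibitem{Repin2008}
S.~Repin.
\newblock {\em A Posteriori Estimates for Partial Differential Equations}.
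\newblock Walter de Gruyter, Berlin, 2008.

\bibitem{Salk}
D.~K. Salkuyeh.
\newblock A new iterative method for solving a class of two-by-two block complex
linear systems.
\newblock arXiv:2011.06818, 2020.

\bibitem{W19}
M.~Wolfmayr.
\newblock Guaranteed lower bounds for cost functionals of time-periodic parabolic
optimization problems.
\newblock arXiv:1901.09924, 2019.

\bibitem{W23}
M.~Wolfmayr.
\newblock A posteriori error estimation for the optimal control of time-periodic
eddy current problems.
\newblock arXiv:2305.01749, 2023.

\end{thebibliography}

\end{document}
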